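# Retrieving Limit Cycles Beyond the Spectral-Radius Bound in Nonreciprocal Associative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of a stored limit cycle once the crosstalk from other memories is linearly unstable. We treat networks of two-pattern blocks with single-spin Glauber updates, at low temperature $T$ and small extensive load. For a target block that rotates by $\phi\in(\pi/4,\pi/2)$, the spectral radius of the zero-load response tends to $1/(2\cos\phi)$ as $T\to0$, so the instability begins at $\phi=\pi/3$. We prove that the memory survives it, up to an explicit angle $\phi_*\in(0.346\pi,0.348\pi)$. For $\phi<\phi_*$, a network of $N$ spins retrieves the cycle at positive load for a time at least of order $\ln N$. For $\phi>\phi_*$ and uniformly distributed eigenphases, mixing any fixed amount of the other patterns evenly into the cue erases the cycle, in the limit $N\to\infty$, then vanishing load, then $T\to0$. Between the two angles, the same eigenphases and a weakly mixed cue give, at vanishing load, self-sustained crosstalk that pins the mean gain at its marginal value. With a weaker target block, retrieval is possible at a spectral radius arbitrarily close to three.

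---

A circuit that stores many rhythms has to replay one without exciting the rest. For static memories this problem is well understood. Crosstalk sets the capacity of the Hopfield model [1,2], and retrieval at small extensive load is a theorem [3,4]. For nonreciprocal couplings, mean-field theory gives the capacity for one long sequence [5,6], and the limit cycle of a single two-pattern block has been studied in detail [7,8]. Aguilera and De Martino [9] recently developed a dynamical mean-field theory for extensively many blocks. In it the crosstalk is a power series in the response function $\chi$. They evaluate $\chi$ on the zero-load cycle and predict that storage fails at every positive load once its spectral radius exceeds one (their Region II).

The crosstalk of bounded spins cannot grow forever. What does the network do after the instability, and is the memory lost? In diluted rate networks, mean-field calculations show that a static memory can outlive its linear instability as a chaotic retrieval state [10,11]. We know of no corresponding result for stored cycles.

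Here we answer the question for two-pattern blocks with single-spin updates, at low temperature and small load. We prove that the capacity is positive in part of Region II, and we find the exact threshold beyond which a slightly impure cue leads to erasure.

***Model***—We use the network of Ref. [9] in its single-spin limit $\Delta\to0$. Each spin $x_i\in\{\pm1\}$ flips at rate $\nu_i=\frac12(1-x_i\tanh\beta h_i)$, where $\beta=1/T$, $h_i=\sum_{j\ne i}J_{ij}x_j$ and

$$J_{ij}=\frac1N\sum_{\upsilon=0}^{L}\boldsymbol\xi_{i,\upsilon}^\top A^\upsilon\boldsymbol\xi_{j,\upsilon},\qquad A^0=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\quad 0<c<s. \tag{1}$$

The $\boldsymbol\xi_{i,\upsilon}$ are independent and uniform on $\{\pm1\}^2$. Block $0$ is the target. We call it a *rotation target* if $(c,s)=(\cos\phi,\sin\phi)$ with $\pi/4<\phi<\pi/2$. The other blocks are rotations by deterministic eigenphases $\phi_\upsilon$, and $\hat A=\mathrm{diag}(A^1,\dots,A^L)$. They hold $P=2L$ patterns, with $P/N\to\alpha>0$. The eigenphases are *isotropic* if their empirical law tends to the uniform law.

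The target overlap is $\mathbf m=N^{-1}\sum_i\boldsymbol\xi_{i,0}x_i$. The overlaps with the other blocks form $\mathbf w=(\mathbf w^1,\dots,\mathbf w^L)\in\mathbb R^P$, and $\sigma=|\mathbf w|$ is the crosstalk amplitude.

The cue has a contamination $\delta\in[0,1)$. Given the patterns, the initial spins are independent. With probability $1-\delta$ we set $x_i=\xi^1_{i,0}$. Otherwise $x_i$ is drawn with mean $\tanh\zeta_i$, where $\zeta_i=P^{-1/2}\sum_{\upsilon\ge1}(\xi^1_{i,\upsilon}+\xi^2_{i,\upsilon})$.

"With high probability" refers to patterns, cue and dynamics as $N\to\infty$. Throughout, $z$ is a standard Gaussian variable.

***Mean-field equations at small load***—The target block produces the fields $\pm a$ and $\pm b$, where $a=(1,1)A^0\mathbf m$ and $b=(1,-1)A^0\mathbf m$. Put $\mathbf y=(a,b)$ and $F_\sigma(a)=\mathbb E\tanh\beta(a+\sigma z)$. The mean-field equations are

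$$\dot a=-a+cF_\sigma(a)-sF_\sigma(b),\qquad \dot b=-b+sF_\sigma(a)+cF_\sigma(b), \tag{2}$$

$$\dot{\mathbf w}=-\mathbf w+g\hat A\mathbf w,\qquad g=\tfrac12\left[F_\sigma'(a)+F_\sigma'(b)\right]. \tag{3}$$

Treating crosstalk as Gaussian goes back to Amari and Maginu [12]. Here the closure is proved, and $\sigma$ need not be small.

**Proposition 1.** *Fix $\beta,t_0,\eta>0$. There are $\alpha_0,\kappa>0$ such that the following holds with high probability, for $0<\alpha\le\alpha_0$, any $\delta$ and any eigenphases.*

*(i) The initial state is within $\eta$ of $\mathbf m=(1-\delta,0)$, $\mathbf w=\delta\,(\mathbb E\,\mathrm{sech}^2z)\,P^{-1/2}(1,\dots,1)$.*

*(ii) For every $t\le\kappa\ln N$, the path $(\mathbf m,\mathbf w)$ on $[t,t+t_0]$ is within Euclidean distance $\eta$ of the solution of (2)–(3) that agrees with it at time $t$.*

The proof is in the Supplemental Material. All other proofs are in the End Matter.

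Equation (3) gives

$$\dot\sigma=(-1+\lambda g)\sigma,\qquad \lambda=\mathbf w^\top\hat A\mathbf w/\sigma^2\in[-1,1]. \tag{4}$$

Let $G(t)=\int_0^tg$. The power in block $\upsilon$ is multiplied by $e^{-2t+2G\cos\phi_\upsilon}$. For isotropic eigenphases and the initial state in (i), the limit $N\to\infty$ therefore closes (2) with

$$\dot G=g,\qquad \sigma^2=\sigma(0)^2e^{-2t}I_0(2G),\qquad \lambda=\frac{I_1(2G)}{I_0(2G)}\ge0, \tag{5}$$

where $I_0,I_1$ are modified Bessel functions.

***The linear threshold***—In the *noiseless* system, $\sigma=T=0$, we have $F_\sigma=\mathrm{sgn}$. Since $s>c$, orbits cross the axes counterclockwise [7], and $\frac{d}{dt}\|\mathbf y\|_1=2c-\|\mathbf y\|_1$. They converge to a cycle $\mathbf y_\diamond$ on the square $|a|+|b|=2c$. Each side takes a time

$$t_\diamond=\ln\frac{s+c}{s-c}.$$

At positive temperature the zero-load response of Ref. [9] is $\chi(t,t')=e^{-(t-t')}g(t')$. The series $\sum_{j\ge1}\lambda^j\chi^j$ has kernel $\lambda g(t')\,e^{\lambda[G(t)-G(t')]-(t-t')}$. On a periodic orbit the spectral radius of $\chi$, acting on bounded functions, is thus the mean gain $\bar g=\lim G(t)/t$.

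**Proposition 2.** *For $\delta=0$ and large $\beta$, the solution of (2) with $\sigma\equiv0$ converges to a periodic orbit near $\mathbf y_\diamond$. Its mean gain tends to $1/(2c)$ as $\beta\to\infty$.*

For rotation targets, Region II therefore begins at $\phi=\pi/3$ as $T\to0$. Reference [9] finds about $0.32\pi$ numerically at $\Delta=0.1$.

***A nonlinear threshold***—The linear calculation describes $\sigma\ll T$. For $\sigma\gg T$ the crosstalk itself sets the width of $F_\sigma$. Write

$$E_p=E(p)=\mathrm{erf}(p/\sqrt2),\qquad \bar E=1-E,\qquad n_p=n(p)=E'(p)=\sqrt{2/\pi}\,e^{-p^2/2}.$$

At $T=0$ we have $F_\sigma(a)=E(a/\sigma)$. In the time $d\tau=dt/\sigma$, the signal-to-noise ratios $(p,q)=\mathbf y/\sigma$ obey

$$\frac{dp}{d\tau}=cE_p-sE_q-\frac\lambda2Sp,\qquad \frac{dq}{d\tau}=sE_p+cE_q-\frac\lambda2Sq,\qquad S=n_p+n_q. \tag{6}$$

Take $\lambda=1$ and $q$ large. Then $p$ sweeps through zero at speed

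$$v(p)=s-\psi(p),\qquad \psi(p)=cE_p-\tfrac12pn_p .$$

The crosstalk is amplified during this sweep and decays between sweeps. When $v>0$ on $\mathbb R$, this suggests that $\ln\sigma$ grows in each quarter turn by

$$\boxed{\;\Lambda=\frac12\int_{-\infty}^{\infty}\frac{n_p\,dp}{s-cE_p+\frac12pn_p}-\ln\frac{s+c}{s-c}\;} \tag{7}$$

Without the term $\frac12pn_p$, this would be the linear exponent $(\frac1{2c}-1)t_\diamond$. The extra term appears because the crosstalk widens during the sweep. It speeds up the slow entry and slows down the fast exit, and near $\phi=\pi/3$ this lowers the amplification.

**Proposition 3.** *For rotation targets, $v>0$, and there is an angle*

$$0.346\pi<\phi_*<0.348\pi$$

*with $\Lambda<0$ for $\phi<\phi_*$ and $\Lambda>0$ for $\phi>\phi_*$. Also, $v>0$ and $\Lambda<0$ when $c=1/6$ and $s-c$ is small enough.*

***Retrieval beyond the bound***—A negative $\Lambda$ protects the memory, whatever the spectral radius.

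**Theorem 1.** *Suppose $v>0$ and $\Lambda<0$. For every $\epsilon>0$ there are $\delta_0,\beta_0,t_0>0$, and for each $\beta\ge\beta_0$ there are $\alpha_0,\kappa>0$, with the following property. Let $0<\alpha\le\alpha_0$ and $0\le\delta\le\delta_0$, and let the eigenphases be arbitrary. With high probability, for all $t\in[t_0,\kappa\ln N]$, we have $\sigma(t)\le\epsilon$, and on $[t,t+4t_\diamond]$ the path $\mathbf y$ is within $\epsilon$ of a time translate of $\mathbf y_\diamond$.*

Dynamical mean-field theory sends $N\to\infty$ before $t\to\infty$, so the capacity in its sense is positive. By Propositions 2 and 3, this happens inside Region II for every $\phi\in(\pi/3,\phi_*)$ at low enough temperature. For $c=1/6$ and $s$ close to $c$, it happens while the spectral radius tends to $3$.

***Erasure***—Beyond $\phi_*$ the crosstalk from a contaminated cue grows until the target overlap is gone.

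**Theorem 2.** *Take isotropic eigenphases and a rotation target with $\phi_*<\phi<\pi/2$. For every $\delta\in(0,1)$ and $\epsilon>0$ there is a time $t_1$ with the following property. Given $t_2>t_1$, if $\beta$ is large enough and then $\alpha>0$ is small enough, with high probability*

$$|\mathbf m(t)|\le\epsilon\quad\text{and}\quad|\sigma(t)^2-2/\pi|\le\epsilon\qquad\text{for all }t\in[t_1,t_2].$$

The exponent $\Lambda$ describes only large signal-to-noise ratios. The main step in the proof is therefore global: for $\lambda=1$ every orbit of (6) contracts, so no state of partial retrieval can halt the collapse.

***Marginal stability***—Between the two thresholds, very weak crosstalk grows and stronger crosstalk shrinks. The gain then adjusts itself to the critical value.

**Theorem 3.** *Suppose $v>0$, $\Lambda<0$ and $c<1/2$. There are $\delta_0,\beta_0,C>0$ such that, for $0<\delta\le\delta_0$ and $\beta\ge\beta_0$, the solution of the isotropic vanishing-load equations (2) and (5) satisfies*

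$$\liminf_{t\to\infty}\sigma(t)\ge T/C,\qquad \bar g=1 .$$

*It follows the cycle, as in Theorem 1, for all $t\ge t_0$.*

***Discussion***—The zero-load spectral radius marks the point where crosstalk begins to sustain itself. At low temperature the loss of the memory is a separate transition, located by (7). For rotation targets among isotropic blocks, the shortest period that tolerates an impure cue is about $4.6$ update times per spin, where the linear bound gives $5.27$. The discrepancy does not vanish as $T\to0$, even though the crosstalk that causes it can be arbitrarily small.

Several points remain open. We have not treated partially parallel updates, so our results do not contradict the simulations of Ref. [9] at $\Delta=0.1$. The time $\kappa\ln N$ is only a lower bound on the lifetime, and we give no numerical value for $\alpha_0$. Theorem 2 needs $\delta>0$. For a perfectly clean cue one would also have to follow the crosstalk from size $\sqrt\alpha$ through the crossover $\sigma\sim T$.

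## End Matter

Constants $C$ here depend only on $c$ and $s$. We use these standard facts for $u>0$:

- $un_u\le n(1)<0.484$ and $\bar E_u<n_u/u$.
- $n_u/\bar E_u$ increases.
- $un_u/E_u$ decreases from $1$.

***The noiseless limit***—We need one continuity statement.

**(N)** *Fix a finite time interval and let $\|\mathbf y(0)\|_1\in[c,3s]$. As $\beta\to\infty$ and $\bar\sigma\to0$, solutions of (2) approach the noiseless solution with the same initial point, uniformly, for as long as $\sigma\le\bar\sigma$.*

Indeed, the solutions are uniformly Lipschitz in time, and $F_\sigma\to\mathrm{sgn}$ uniformly away from zero. Close to an axis and away from the origin, they cross counterclockwise at transverse speed at least $(s-c)/2$. Every limit point is therefore a noiseless solution. That solution is unique and keeps $\|\mathbf y\|_1\ge c$.

***Proof of Proposition 2***—Applying (N) on successive intervals keeps the solution near $\mathbf y_\diamond$ at all late times. There are no equilibria there, so the Poincaré–Bendixson theorem gives a limiting periodic orbit.

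Consider a quarter turn near $\mathbf y_\diamond$, from the diagonal $b=a>0$ to $b=-a>0$. For later use we allow $\sigma\le\eta T$ with $\eta$ small. Then $F_\sigma=F_0+O(\eta)$. Also $F_\sigma'=(1+O(\eta))F_0'$, because $\ln F_0'$ is $2\beta$-Lipschitz. Outside the layer $|a|\le\beta^{-1/2}$ we have $g=o(1)$ as $\beta\to\infty$. Inside it, $-\dot a=s-cF_0(a)+O(\eta)+o(1)$. Substituting $u=F_0(a)$ gives

$$\int g\,dt=\frac12\int_{-1}^1\frac{du}{s-cu}+O(\eta)+o(1)=\frac{t_\diamond}{2c}+O(\eta)+o(1). \tag{8}$$

By (N), the quarter turn lasts $t_\diamond+o(1)$. Taking $\eta=0$ proves the claim. ∎

***Proof of Proposition 3***—For rotation targets, $v\ge s-c$ when $p\ge0$ and $v\ge s-0.242$ when $p<0$. Since $\psi$ is odd,

$$\Lambda=\int_0^\infty\frac{s\,n}{s^2-\psi^2}\,dp-t_\diamond .$$

If $\phi\le\pi/3$, then $0<\psi<cE$ for $p>0$. The integral is then less than $t_\diamond/2c\le t_\diamond$, so $\Lambda<0$.

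If $\phi\ge\pi/3$, differentiate (7):

$$\frac{d\Lambda}{d\phi}=\frac{2}{s^2-c^2}-\frac12\int_{\mathbb R}\frac{(c+sE)\,n}{v^2}\,dp .$$

On $p>0$ we have $v\ge s-cE$, so that half of the last term is at most $\frac{s+c}{2s(s-c)}\le\frac{1.16}{s^2-c^2}$. The other half is at most $\frac{c}{2(s-0.242)^2}<0.65$. Hence $\Lambda$ increases strictly.

To locate its zero, integrate by parts to get

$$\mu:=\int_0^\infty\psi^2n\,dp=\frac{c^2}3-\frac{c-1/6}{\sqrt3\,\pi}.$$

For $c\ge1/4$ we have $|\psi|\le c$, so

$$\frac1s\Big(1+\frac\mu{s^2}\Big)\le\Lambda+t_\diamond\le\frac1s\Big(1+\frac\mu{s^2-c^2}\Big).$$

At $\phi=0.346\pi$ the upper bound is below $1.165$, while $t_\diamond>1.167$. At $\phi=0.348\pi$ the lower bound is above $1.149$, while $t_\diamond<1.146$.

Finally let $c=1/6$. For $u>0$ we have $un_u\le\min(E_u,0.484)<(1+E_u)/3$. So $v$ is bounded away from zero on $(-\infty,2]$, uniformly in $s>c$. For $p\ge2$ we have $v\ge s-c+2\bar E_p$. The first term of (7) is thus at most $O(1)+\frac14\ln(1+\frac2{s-c})$, and $\Lambda\to-\infty$ as $s\downarrow c$. ∎

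***An approximate first integral***—Assume $v>0$. System (6) is invariant under quarter turns. Let $(r,\theta)$ be polar coordinates of $(p,q)$, and put $U=pE_p+qE_q$. By the rearrangement inequality, $|pE_q-qE_p|\le U$. So for every $\lambda$,

$$\frac{d\theta}{d\tau}=\frac{sU+c(pE_q-qE_p)}{r^2}\ge\frac{(s-c)U}{r^2}\ge\frac1{C(1+r)}. \tag{9}$$

For $\lambda\ge0$ we also have $dr/d\tau\le C\min(r,1)$, and hence $d\ln r/d\theta\le C$.

In the sector $|p|\le q$, define

$$B(p)=\frac1{v(p)}\exp\Big(\frac12\int_p^\infty\frac nv\Big),\qquad V(p,q)=q\,v(p)B(p)+\int_0^p(sE+c)B .$$

The function $V$ is conserved by (6) at $\lambda=1$ if $E_q$ and $n_q$ are replaced by $1$ and $0$. Put $Q=p(sE_p+c)+q(s-cE_p)$, so that $(s-c)q\le Q\le Cq$. Differentiation gives

$$p\,\partial_pV+q\,\partial_qV=BQ, \tag{10}$$

$$\frac{dV}{d\tau}=B\Big\{\bar E_q\Big[(s^2+c^2)E_p-\tfrac12n_p(sq+cp)\Big]-\tfrac12n_qQ\Big\}\quad(\lambda=1), \tag{11}$$

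$$\frac{d}{du}V(\pm u,u)=B(\pm u)\left[s(1+E_u)\pm c\bar E_u\right]. \tag{12}$$

The function $B$ is bounded above and away from zero, and $B(-\infty)/B(\infty)=e^\Lambda$. So (9)–(12) imply

$$\frac rC\le V\le Cr,\qquad \Big|\frac{d\ln V}{d\theta}\Big|\le Cqn_q\ \ (q\ge1),\qquad \lim_{u\to\infty}\frac{V(-u,u)}{V(u,u)}=e^\Lambda . \tag{13}$$

***Proof of Theorem 1***—Put $\mathcal V=\ln V+(|\Lambda|/\pi)(\theta-\pi/4)$ for $\pi/4\le\theta<3\pi/4$, and extend it by quarter turns. Take $r$ large and $\lambda=1$. By (13), $d\mathcal V/d\theta\ge|\Lambda|/2\pi$ inside each sector. On entering the next sector, $\mathcal V$ jumps by $|\Lambda|/2+o(1)>0$. Lowering $\lambda$ adds an outward radial field to (6). This leaves $d\theta/d\tau$ unchanged and, by (10), makes $\mathcal V$ grow faster.

At finite $\beta$, equations (6) hold with $E(p)$ replaced by $\mathbb E\tanh\beta\sigma(p+z)$ and $n$ by its derivative. These converge uniformly to $E$ and $n$ as $\beta\sigma\to\infty$.

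While $\|\mathbf y\|_1\in[c/2,4s]$, we have $|\mathcal V+\ln\sigma|\le C_1$. Set $K=4e^{2C_1}$. Suppose also that $\sigma\in[\sigma_0/K,K\sigma_0]$, where $\sigma_0$ is small and $\beta$ is large given $\sigma_0$. Then $r$ lies in a compact range of large values and $\beta\sigma$ is large. By (9), $\dot\theta\ge1/C$. So $\mathcal V$ grows at a rate at least $\gamma>0$, where $\gamma$ and $K$ do not depend on $\sigma_0$ or $\beta$. On any interval $[t',t]$ where these conditions hold,

$$\sigma(t)\le\tfrac14Ke^{-\gamma(t-t')}\sigma(t').$$

Now start with $\sigma(0)\le\sigma_0$. Let $t'$ be the last time up to $t$ at which $\sigma\le\sigma_0/K$, or $0$ if there is none. This gives

$$\sigma(t)\le\tfrac14\sigma_0\max(Ke^{-\gamma t},1) \tag{14}$$

for as long as $\|\mathbf y\|_1\in[c/2,4s]$. In particular, $\sigma$ never reaches $K\sigma_0$ in that time.

We may assume $\epsilon$ is small. Choose $t_0\ge\max(4t_\diamond,\gamma^{-1}\ln K)$ so large that noiseless solutions from $\|\mathbf y\|_1\in[c,3s]$ are, on each period after $t_0$, within $\epsilon/3$ of a translate of $\mathbf y_\diamond$. Next choose $\sigma_0\le\epsilon/K$ and $\beta_0$ so that (14) applies, and so that (N) holds on $[0,3t_0]$ with $\bar\sigma=K\sigma_0$ and error $\epsilon/3$.

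Let $\mathcal K=\{\|\mathbf y\|_1\in[c,3s],\ \sigma\le\sigma_0\}$. For a solution of (2)–(3) starting in $\mathcal K$, (N) and (14) each maintain the hypothesis of the other up to time $3t_0$. The solution therefore has $\sigma\le\epsilon/4$ throughout, and on $[t_0,3t_0]$ each period is within $2\epsilon/3$ of the cycle. At time $t_0$ it lies inside $\mathcal K$ with a fixed margin, since $\sigma\le\sigma_0/4$ and $\|\mathbf y\|_1$ is close to $2c$.

Apply Proposition 1 with windows of length $3t_0$ and with $\eta$ small compared with this margin and with $\epsilon$. The cue has $\|\mathbf y\|_1=2s(1-\delta)+O(\eta)$ and $\sigma\le\delta+\eta$, so it lies in $\mathcal K$ for small $\delta_0$. By induction, the network is in $\mathcal K$ at every multiple of $t_0$ up to $\kappa\ln N$, and the theorem follows. For exact solutions of (2)–(3), or of (2) and (5), the induction continues for all time. ∎

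***Global contraction***—For constant $\lambda\in[0,1]$, follow (6) from $(u,u)$, $u>0$, to its first meeting with the next diagonal. Call that point $(-\Pi_\lambda(u),\Pi_\lambda(u))$.

**Lemma.** *For a rotation target with $\phi>\phi_*$, we have $\Pi_1(u)<u$ for every $u>0$.*

*Proof.* Proposition 3 gives $c<0.466$ and $s>0.885$. Put $u_0=1.45$. To four decimals,

$$n(0)=0.7979,\quad n(1)=0.4839,\quad n(u_0)=0.2789,\quad E(u_0)=0.8529,\quad \mathrm{erf}(u_0)=0.9597 .$$

The ratio $un_u/E_u$ exceeds $0.47>c$ on $(0,u_0]$, and it exceeds $0.49$ on $(0,\sqrt2]$.

*Step 1: small orbits.* Let $\Psi(p)=pE_p+n_p$, so that $\Psi'=E$. For $\mathcal H=\Psi(p)+\Psi(q)=U+S$,

$$d\mathcal H/d\tau=c(E_p^2+E_q^2)-\tfrac12SU .$$

We claim this is negative on $\mathcal D=\{\mathcal H\le2\Psi(u_0)\}$, except at the origin.

If $|p|,|q|\le u_0$, rearrangement gives $SU\ge2(pn_pE_p+qn_qE_q)$. The claim follows from $un_u>cE_u$.

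Otherwise $U\ge u_0E(u_0)>n(0)+n(u_0)\ge S$. Write $\mathcal H=2\Psi(u)$ with $0<u\le u_0$. As functions of $\Psi$, $E^2$ is concave (its slope is $2n$) and $n$ is convex (its slope is $-pn/E$). Hence $E_p^2+E_q^2\le2E_u^2$ and $S\ge2n_u$. Moreover

$$SU-4un_uE_u=(S-2n_u)(U-2n_u)\ge0 .$$

So $d\mathcal H/d\tau\le2E_u(cE_u-un_u)<0$.

*Step 2: $V$ decreases outside $\mathcal D$.* In the sector and outside $\mathcal D$ we have $q>u_0$. For $p\le0$ both terms of (11) are negative. For $p>0$, use $p\ge E_p$ to get

$$Q\ge u_0s+sE_p^2-(u_0-1)cE_p\ge(2\sqrt{u_0}\,s-0.45c)E_p>2E_p/q .$$

Since $\bar E_q<n_q/q$, the expression (11) is again negative.

*Step 3: $D(u):=V(-u,u)-V(u,u)$ is positive for $u\ge u_0$.* Define

$$Y=B(-u)+B(u),\qquad \ell=\tfrac12\ln\frac{B(-u)}{B(u)},\qquad k=\Big(1-c-\frac{u^2}2\Big)n_u .$$

From $B'=-kB/v$ and (12), we get $D'=YZ$ and

$$Z=s(1+E)\tanh\ell-c\bar E,\qquad \ell'=\frac{sk}{s^2-\psi^2},\qquad \frac{Y'}Y=k\,\frac{s\tanh\ell-\psi}{s^2-\psi^2}.$$

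The function $k$ changes sign once, at some $u_1\in(1,\sqrt2)$. It satisfies

$$\int_0^uk=\tfrac12un_u+(\tfrac12-c)E_u,\qquad \int_{u_1}^{u_0}|k|\le\tfrac12\left[n(1)-u_0n(u_0)\right]<0.04 .$$

On $[0,u_0]$ we have $|\psi|\le\frac12un_u<\frac14$, so $1\le s^2/(s^2-\psi^2)\le1.09$. As $un_u>0.4$ on $[1,u_0]$,

$$s\ell\ge\tfrac12un_u-0.0036\cdot\mathbf 1_{u>1}\ge0.49\,un_u .$$

Since $\tanh x\ge0.97x$ on $[0,0.29]$, it follows that $s\tanh\ell\ge0.47\,un_u$ on $[0,u_0]$.

On $[0,u_1]$ we have $\psi\le(0.466/0.49-0.5)\,un_u\le0.47\,un_u$, so $Y$ increases there. On $[u_1,u_0]$ the variation of $\ln Y$ is at most $0.04/(s-\frac14)<0.07$. Thus $Y(u')\ge0.93\,Y(u)$ whenever $u\le u'\le u_0$.

On $[0,u_0]$ we also have $Z\ge Z_0:=0.47(1+E)un_u-0.466\bar E$. The ratio $Z_0/\bar E$ increases, so $Z_0$ changes sign once, at some $u_2$. With $Y_*=\max_{[0,u_2]}Y$,

$$\frac{D(u_0)}{Y_*}\ge0.93\cdot0.47\int_0^{u_0}(1+E)un_u\,du-0.466\int_0^{u_0}\bar E\,du .$$

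Both integrals are explicit:

$$\int_0^{u_0}(1+E)un_u\,du=n(0)-(1+E(u_0))\,n(u_0)+\frac{\mathrm{erf}(u_0)}{\sqrt\pi}>0.822,$$

$$\int_0^{u_0}\bar E\,du=u_0\bar E(u_0)+n(0)-n(u_0)<0.733 .$$

Therefore $D(u_0)/Y_*>0.359-0.342>0$.

For $u\ge u_0$ we use $\ell(\infty)=\Lambda/2>0$ and $k<0$. They give

$$s\ell\ge\int_u^\infty|k|=\tfrac12un_u-(\tfrac12-c)\bar E_u>0 .$$

As $0.97(1+E)>1$, we obtain $Z\ge\frac12(un_u-\bar E_u)>0$. So $D$ stays positive.

*Conclusion.* For $u\le u_0$, Step 1 gives $\Pi_1(u)<u$. Let $u>u_0$. If the arc meets $\mathcal D$, it stays there, and $\Pi_1(u)\le u_0$. Otherwise Steps 2 and 3 give

$$V(-\Pi_1(u),\Pi_1(u))\le V(u,u)<V(-u,u).$$

By (10), $\Pi_1(u)<u$. ∎

***Proof of Theorem 2***—The construction of $V$ works for constant $\lambda$ near $1$, with $\lambda/2$ in place of $\frac12$ in $v$, $B$ and (7). It gives an exponent $\Lambda_\lambda$ continuous in $\lambda$, and (13) holds uniformly. Hence $\Pi_\lambda(u)/u\to e^{-\Lambda_\lambda}$ as $u\to\infty$. Linearizing (6) gives $\Pi_\lambda(u)/u\to e^{-\pi(\lambda-c)/2s}$ as $u\to0$. Both limits are uniform in $\lambda$, and both are less than $1$ at $\lambda=1$. By the Lemma and compactness, there are $\lambda_0<1$ and $\rho<1$ with $\Pi_{\lambda_0}(u)\le\rho u$ for all $u>0$.

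Consider (2) and (5) at $T=0$, where $\sigma(0)>0$ because $\delta>0$. Here $\dot\sigma=-\sigma+\lambda S/2$, so $\sigma\le1$ and $\tau\ge t$. Since $r$ grows at most linearly in $\tau$, (9) gives $\theta\to\infty$. So $p$ vanishes at arbitrarily late times. Each zero is followed by a $\tau$-interval of fixed length on which $|p|\le1$, and there $S\ge n(1)$. Therefore $G=\frac12\int S\,d\tau\to\infty$, and (5) gives $\lambda\to1$.

At a given point, $d\ln r/d\theta$ decreases with $\lambda$. Once $\lambda\ge\lambda_0$, scalar comparison shows that each quarter turn between diagonals multiplies $r$ by at most $\rho$. Since $d\ln r/d\theta\le C$, we get $r\to0$. It follows that $\mathbf m\to0$ and $\sigma\to n(0)=\sqrt{2/\pi}$. Choose $t_1$ so that the claimed bounds hold with $\epsilon/2$ for all $t\ge t_1$.

On $[0,t_2]$ we have $\sigma\ge\sigma(0)e^{-t_2}$. The equations for $(a,b,G)$ thus converge uniformly to those just solved, as $N\to\infty$ and then $\beta\to\infty$, and so do their solutions. Proposition 1, with one window of length $t_2$ and small $\eta$, transfers the bounds to the network. ∎

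***Proof of Theorem 3***—By the proof of Theorem 1, $\sigma\le\epsilon$ and the solution follows the cycle for all $t\ge t_0$. Its quarter turns last $t_\diamond+O(\epsilon)$. If $G$ were bounded, (5) would give $\sigma\to0$, and (8) would then force $G\to\infty$. So $G\to\infty$ and $\lambda\to1$.

Fix $\epsilon$ and $\eta$ small and take $\beta$ large. Since $1/(2c)>1$, (4) and (8) show that each late quarter turn with $\sigma\le\eta T$ throughout multiplies $\sigma$ by at least a fixed factor greater than $1$. Any other quarter turn ends with $\sigma\ge e^{-2t_\diamond}\eta T$, because $\dot\sigma\ge-\sigma$. Hence $\liminf\sigma\ge T/C$.

Now $\ln\sigma$ is bounded, so (5) gives $\ln I_0(2G)=2t+O(1)$. Therefore $G/t\to1$. ∎

## Supplemental Material

### I. Derivation of the mean-field equations

We prove Proposition 1. Constants $C$ may now depend on $\beta$, $c$ and $s$, but not on $N$, $\delta$, the eigenphases or $\alpha\le1$.

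Let $d=P+2$, and let $\Xi$ be the $N\times d$ pattern matrix with rows $\boldsymbol\xi_i$. For a matrix of independent signs with $d\le2N$, the operator norm satisfies $\|\Xi\|\le C\sqrt N$ with probability at least $1-2e^{-N}$ [13, Theorem 4.4.5]. On this event, $\mathbf M=(\mathbf m,\mathbf w)=\Xi^\top\mathbf x/N$ has norm at most $C$.

Put $\mathbf A=\mathrm{diag}(A^0,\hat A)$ and $\Phi_N(\mathbf u)=N^{-1}\sum_i\boldsymbol\xi_i\tanh(\beta\,\boldsymbol\xi_i\cdot\mathbf u)$. Excluding $J_{ii}$ changes each field by at most $Cd/N$. Hence

$$d\mathbf M=\left[-\mathbf M+\Phi_N(\mathbf A\mathbf M)+O(\alpha)\right]dt+d\mathbf Z, \tag{15}$$

where $\mathbf Z$ is a martingale and errors are in Euclidean norm.

#### A. Quenched average

Let $\Phi=\mathbb E\Phi_N$. For fixed $\mathbf u$ and a unit vector $\mathbf e$, the summands of $\mathbf e\cdot\Phi_N(\mathbf u)$ are independent and bounded in modulus by the sub-Gaussian variables $|\mathbf e\cdot\boldsymbol\xi_i|$. A deviation $\eta'$ from the mean therefore has probability at most $2e^{-N\eta'^2/C}$.

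Both $\Phi_N$ and $\Phi$ are $C$-Lipschitz. Take a $\frac12$-net of unit vectors and an $\eta'$-net of the ball $|\mathbf u|\le C$. There are at most $(C/\eta')^d$ pairs of net points. If $\alpha$ is small given $\eta'$, a union bound gives, with high probability,

$$\sup_{|\mathbf u|\le C}|\Phi_N(\mathbf u)-\Phi(\mathbf u)|\le C\eta' .$$

The same argument applied to the independent vectors $\boldsymbol\xi_ix_i(0)$ gives $|\mathbf M(0)-\mathbb E\mathbf M(0)|\le C\eta'$.

#### B. Thermal fluctuations

Restart $\mathbf Z$ from zero at a multiple of $t_0$, run it for a time $2t_0$, and stop it if its norm reaches $1$. The compensator of $|\mathbf Z|^2$ grows at rate at most $4d/N$. A flip of spin $i$ changes $|\mathbf Z|^2$ by $\pm4\,\mathbf Z\cdot\boldsymbol\xi_i/N+4d/N^2$. By the bound on $\|\Xi\|$, the squares of these jumps sum over $i$ to at most $C/N$.

Doob's inequality now gives $\sup|\mathbf Z|^2\le8t_0d/N+\alpha$, except with probability $O(1/N)$ at fixed $\alpha$. For small $\alpha$ the stopping does not occur on this event. A union bound covers $O(\ln N)$ windows.

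#### C. No other block condenses

We show that, with high probability,

$$\max_{\upsilon\ge1}|\mathbf w^\upsilon(t)|\le\varepsilon(t):=N^{-1/4}e^{Kt}\qquad\text{for all } t\le\frac{\ln N}{8K}, \tag{16}$$

where $K\ge1$ depends only on $\beta$. As in the cavity method (see, e.g., [14]), we remove one block. We then control the removal by a change of measure.

Let $\mathbb Q$ be the joint law of patterns and trajectory when block $\upsilon$ is deleted from $J$ and from $\zeta_i$. Under $\mathbb Q$ the trajectory is independent of that block's patterns. Let $t_*$ be the first time at which $|\mathbf w^\upsilon|>\varepsilon$. Put $t_j=j/K$ and $\varepsilon_j=\varepsilon(t_j)$.

The expected number of states visited in $[t_j,t_{j+1}]$ is at most $1+N$. Conditioning on the trajectory and applying Hoeffding's inequality to each state gives

$$\mathbb Q(t_j\le t_*\le t_{j+1})\le4(1+N)\,e^{-N\varepsilon_j^2/4}.$$

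Let $\mathcal L_t$ be the density of the true law $\mathbb P$ with respect to $\mathbb Q$ up to time $t$. The deletion changes each initial spin probability by a factor within $e^{\pm4/\sqrt P}$. So $\mathbb E_{\mathbb Q}\mathcal L_0^2\le(1+C/P)^N\le e^{C/\alpha}$.

Let $\nu_i^0$ be the flip rates under $\mathbb Q$. By the likelihood formula for finite-state jump processes,

$$\mathcal L_t^2\exp\Big[-\int_0^t\sum_i\frac{(\nu_i-\nu_i^0)^2}{\nu_i^0}\Big]$$

is a $\mathbb Q$-martingale. Before $t_*$, the deletion changes each field by at most $\sqrt2\,\varepsilon+2/N$. The logarithm of a flip rate is $2\beta$-Lipschitz in the field, so the integrand is at most $CN\varepsilon(t)^2$. Hence

$$\mathbb E_{\mathbb Q}\mathcal L^2_{t_*\wedge t_{j+1}}\le\exp\left(C/\alpha+CN\varepsilon_j^2/K\right).$$

Take $K\ge8C$. By the Cauchy–Schwarz inequality,

$$\mathbb P(t_j\le t_*\le t_{j+1})^2\le4(1+N)\,e^{C/\alpha}e^{-\sqrt N/8}.$$

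Summing over $j$ and $\upsilon$ proves (16). With $\kappa=1/(9K)$ and $N$ large, all $|\mathbf w^\upsilon|$ stay below $N^{-1/8}$ up to time $\kappa\ln N+t_0$.

#### D. Gaussian effective field

Write $\mathbf u=(A^0\mathbf m,\hat{\mathbf u})$ with $\hat{\mathbf u}=\hat A\mathbf w$. Then $|\hat{\mathbf u}|=\sigma$, and $\|\hat{\mathbf u}\|_\infty\le N^{-1/8}$ by (16). Let $f(h)=\tanh\beta h$ and $h=\boldsymbol\xi\cdot\mathbf u$. For a non-target coordinate $\mu$, Taylor's formula gives

$$\mathbb E[\xi^\mu f(h)]=\hat u_\mu\,\mathbb Ef'(h)+O(\hat u_\mu^2).$$

Now replace the non-target signs by Gaussians one at a time, as in Lindeberg's argument. Given the target signs, this changes the expectations of $f(h)$ and $f'(h)$ by at most $C\sum_\mu|\hat u_\mu|^3$. Thus $-\mathbf M+\Phi(\mathbf A\mathbf M)$ equals the vector field (2)–(3), written in the variables $(\mathbf m,\mathbf w)$, up to an error $CN^{-1/8}$. The same expansion with $f=\tanh$ and $\hat u_\mu=P^{-1/2}$ evaluates $\mathbb E\mathbf M(0)$. Together with Sec. A, this proves (i).

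The vector field (2)–(3) is Lipschitz on bounded sets, uniformly in $P$. Its solutions stay bounded, because $|F_\sigma|\le1$ and $\sigma F_\sigma'(a)=\mathbb E[z\,f(a+\sigma z)]\le1$. By (15) and Gronwall's inequality, the error on any window of length $t_0$ is at most $Ce^{Ct_0}(\eta'+\sqrt\alpha+N^{-1/8})$. Choosing first $\eta'$ and then $\alpha_0$ small proves (ii). ∎
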